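# How much is the slope worth? The exact high-dimensional power of the PReLU two-sample test

Claude

*Autonomous unpublished manuscript*

## Abstract

The PReLU two-sample test of Park and Kim (2026) uses one neuron with a learnable negative slope $\ell$ as its discriminator. Its statistic is within a factor of two of the ReLU statistic, so convergence rates cannot show what the slope contributes. We determine the limiting power of the permutation test for every slope, against local perturbations of a standard Gaussian in finitely many unknown directions, when $d\to\infty$ and $d/n\to0$. There is a sharp transition. Below it, the test is asymptotically the mean-difference test. Above it, the power tends to one. For scale and XOR alternatives, the transition occurs at $n=2\rho_\ell^2d/\|\Sigma_{\mathrm P}-\Sigma_{\mathrm Q}\|_{\rm op}^2$, where $\rho_\ell$ is explicit. The constant is about $1.52$ for PReLU and $4.22$ for ReLU, so the slope is worth a factor of $7.7$ in sample size. Removing the bias of the neuron lowers the constant to exactly $1$, the information-theoretic limit.

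## 1 Introduction

We consider testing
$$\mathbb H_0:\mathrm P=\mathrm Q\qquad\text{vs.}\qquad\mathbb H_1:\mathrm P\ne\mathrm Q$$
from independent samples $X_1,\dots,X_n\sim\mathrm P$ and $Y_1,\dots,Y_n\sim\mathrm Q$ in $\mathbb R^d$. A common statistic is the empirical version of an integral probability metric (IPM), $D_{\mathscr F}(\mathrm P,\mathrm Q)=\sup_{f\in\mathscr F}|\int f\,d(\mathrm P-\mathrm Q)|$. For data in the unit ball, Park and Kim (2026) study the single-neuron classes
$$\mathscr F_\ell=\{z\mapsto\phi_\ell(\theta^\top z+\mu):\theta\in\mathbb S^{d-1},\ |\mu|\le1\},\qquad\phi_\ell(u)=\max(0,u)+\ell\min(0,u).$$
Their test, PReLU-TST, uses the union $\mathscr F_{\sf prelu}$ of these classes over $-1\le\ell\le1/2$. ReLU-TST uses $\mathscr F_0$.

In their experiments, PReLU-TST is much more powerful than ReLU-TST against scale and XOR alternatives. Their theory does not separate the two tests, because $D_{\mathscr F_0}\le D_{\mathscr F_{\sf prelu}}\le2D_{\mathscr F_0}$. This paper asks how many samples the slope saves, against which alternatives, and how far the resulting test is from optimal.

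We answer these questions for growing dimension, in a local version of their Gaussian simulation model. Our contributions are the following.

- We find the exact limit of the statistic for every slope and every bounded symmetric range of biases (Theorem 2).
- For the full range of biases, we find the limiting power of the permutation test, except on the critical boundary (Theorem 3). We require only $d\to\infty$ and $d=o(n)$.
- We show that the slope has no effect against location alternatives. Against scale and XOR alternatives, the detection threshold is an explicit increasing function of the slope (Corollary 4).
- We show that the neuron $|\theta^\top z|$ attains the optimal threshold for these alternatives, constant included. Upweighting it within $\mathscr F_{\sf prelu}$ approaches that threshold at no cost in power against location shifts (Theorem 5).

Section 2 fixes notation and reviews earlier work. Section 3 states the results, Section 4 evaluates the constants, and Section 5 lists what remains open. All proofs are in Appendix A.

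## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\mathbb B^k$ for the closed unit ball and $\gamma_k$ for the standard Gaussian measure on $\mathbb R^k$. The standard normal density, distribution function and upper $\alpha$-quantile are $\varphi$, $\Phi$ and $z_\alpha$. The letter $g$ denotes a standard normal variable. For a signed measure, let $\|\nu\|_*=\int(1+|x|^2)\,d|\nu|$. For $m\in\mathbb B^k$, let $r(m)=(1-|m|^2)^{1/2}$. We often write
$$\phi_\ell(u)=au+b|u|,\qquad a=\tfrac{1+\ell}2,\quad b=\tfrac{1-\ell}2.$$

Let $N=2n$, let $Z_1,\dots,Z_N$ be the pooled sample, and let $\varepsilon_i=\pm1$ record the sample to which $Z_i$ belongs. For $0\le B\le\infty$, define
$$T_{\ell,B}=\sup_{\theta\in\mathbb S^{d-1},\,|\mu|\le B}\Big|\frac1{\sqrt N}\sum_{i=1}^N\varepsilon_i\phi_\ell(\theta^\top Z_i+\mu)\Big|,\qquad T_\ell=T_{\ell,\infty},\qquad L=\sqrt{\tfrac n2}\,|\bar X-\bar Y|.$$
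*Permuted labels* are a uniformly random sign vector with sum zero, independent of the data. A *permutation test* rejects when its statistic exceeds the $(1-\alpha)$-quantile of that statistic under permuted labels, given the data. The level $\alpha\in(0,1)$ is fixed.

### 2.2 Related works

Single-neuron IPMs are studied by Paik et al. (2025), Park et al. (2025) and Park and Kim (2026). Their results include convergence rates and, for fixed $d$, consistency and null limits. Boedihardjo (2024) bounds the max-sliced Wasserstein distance, which dominates these IPMs. These results do not give a limiting power function in growing dimension.

The power of the mean-difference test in high dimension goes back to Bai and Saranadasa (1996). Ramdas et al. (2015) show that kernel and energy tests match it against mean shifts. The optimal threshold for a covariance spike is that of Baik, Ben Arous and Péché (2005); see also Onatski et al. (2013) and Perry et al. (2018). Our lower bound for arbitrary tests is the standard second-moment calculation, included for comparison.

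The closest technical work concerns projection pursuit with $n$ proportional to $d$ (Bickel et al., 2018). Montanari and Zhou (2022) use Gordon's inequality to find the exact Wasserstein radius of the one-dimensional projections of a Gaussian sample. Lemma 10 below follows the same idea. Montanari and Zhou (2024) conjecture a Parisi formula for general projection indices. They, and Huang, Sellke and Sun (2026), study the values that algorithms can reach. These results concern the leading order of a maximum. To find the power, we must also control the maximum to within its fluctuations, under both true and permuted labels.

Our main external tool is the ground-state formula for spherical spin glasses of Chen and Sen (2017) and Jagannath and Tobasco (2017), which rests on Talagrand (2006) and Chen (2013). It is known to have an explicit solution under a concavity condition (Chen and Sen, 2017; see also Subag, 2021). For a biased neuron, that condition can fail on $[0,1]$. We show that it always holds on the subinterval that matters.

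## 3 The power of PReLU-TST in high dimension

### 3.1 Motivation

Park and Kim show that the maximum over $\ell$ is attained at one of the two endpoints. It is in fact always attained at the same one.

**Proposition 1.** *For any $\mathrm P,\mathrm Q$ on $\mathbb B^d$, the map $\ell\mapsto D_{\mathscr F_\ell}(\mathrm P,\mathrm Q)$ is nonincreasing on $[-1,1]$. In particular, $D_{\mathscr F_{\sf prelu}}=D_{\mathscr F_{-1}}$.*

Suppose the data are mapped into $\mathbb B^d$ by dividing by $R_0=\max_i|Z_i|$. Biases beyond $\pm R_0$ change a neuron on the sample only by a constant. Hence $T_\ell$ equals $R_0\sqrt{n/2}$ times the empirical $D_{\mathscr F_\ell}$ of the rescaled data. Since $R_0$ does not depend on the labels, PReLU-TST and ReLU-TST are exactly the permutation tests based on $T_{-1}$ and $T_0$.

Proposition 1 gives $L\le T_\ell\le T_{-1}$. This does not order the powers, because the critical values are ordered in the same way. We must compare the signal of each neuron with the amount of noise it can fit.

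### 3.2 Local alternatives

Let $k$ be fixed, $d\to\infty$ and $d/n\to0$. We assume that, after a rotation unknown to the statistician,
$$\mathrm P=\mathrm P_0\otimes\gamma_{d-k},\qquad\mathrm Q=\mathrm Q_0\otimes\gamma_{d-k},$$
where the distributions $\mathrm P_0,\mathrm Q_0$ on $\mathbb R^k$ depend on $n$ and satisfy:

- **(A1)** $\|\mathrm P_0-\gamma_k\|_*\to0$;
- **(A2)** $\nu_n:=\sqrt{n/(2d)}\,(\mathrm P_0-\mathrm Q_0)$ converges in $\|\cdot\|_*$ to a signed measure $\nu$;
- **(A3)** $n|\mathbb EX-\mathbb EY|^2/(2\sqrt{2d})\to\lambda\in[0,\infty)$.

These conditions imply $\|\mathrm Q_0-\gamma_k\|_*\to0$, $\int d\nu=0$ and $\int x\,d\nu=0$. Two cases are of particular interest.

*Location alternatives* have $\nu=0$. They include the settings L1, L2 and L3 of Park and Kim, with parameter of order $d^{1/4}n^{-1/2}$.

*Covariance alternatives* have $d\nu=\frac12(x^\top Ax-\operatorname{tr}A)\,d\gamma_k$ for a symmetric matrix $A$. Their *strength* is
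$$\rho=\|A\|_{\rm op}=\lim\sqrt{n/(2d)}\,\|\Sigma_{\mathrm P}-\Sigma_{\mathrm Q}\|_{\rm op}.$$
Expanding the densities shows that they include the local versions of S1, XOR1 and XOR2.

### 3.3 The limit of the empirical IPM

For $\ell\in[-1,1)$, $\mu\ge0$, $\sigma>0$ and $t\in[0,1]$, define
$$c_{\ell,\mu}=(1-\ell)\varphi(\mu),\qquad w_\mu(q)=(1-q^2)^{-1/4}\exp\Big\{\frac{\mu^2q}{2(1+q)}\Big\},$$
$$J_{\ell,\mu}(\sigma)=\frac1{2\sigma}\Big\{\sigma^2+1-(1-\ell^2)\Phi(-\mu)-\int_0^1\big(c_{\ell,\mu}w_\mu(q)-\sigma\big)_+^2\,dq\Big\},\tag{1}$$
$$\mathcal E_{\ell,\mu}(t)=\inf_{\sigma>0}\Big\{J_{\ell,\mu}(\sigma)-\frac{\sigma t}2\Big\},\qquad S_\nu(\mu,m)=\int\mathbb E\,|m^\top x+r(m)g+\mu|\,d\nu(x).$$
Here $m$ is the component of $\theta$ in the signal subspace. The signal seen by the neuron is $bS_\nu(\mu,m)$. The noise it can fit with its other coordinates is $\mathcal E_{\ell,\mu}(|m|^2)$.

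**Theorem 2.** *Assume (A1)–(A3). For $\ell\in[-1,1)$ and $0\le B<\infty$,*
$$\frac{T_{\ell,B}}{\sqrt d}\ \xrightarrow{p}\ V_{\ell,B}(\nu):=\max_{0\le\mu\le B,\ m\in\mathbb B^k}\big\{\mathcal E_{\ell,\mu}(|m|^2)+b|S_\nu(\mu,m)|\big\},$$
*and the function in braces is continuous. Under permuted labels the limit is $V_{\ell,B}(0)$.*

The proof is in Appendices A.2 and A.3. Since $w_\mu$ is unbounded, (1) gives
$$J_{\ell,\mu}(1)<1,\qquad\text{and therefore}\qquad\mathcal E_{\ell,\mu}(t)<1-t/2.\tag{2}$$
On the other hand, $L/\sqrt d\to1$. A neuron with bounded bias therefore fits strictly less noise than a linear function, and its signal must make up this deficit before it can affect $T_\ell$.

### 3.4 Asymptotic power analysis

Define the largest ratio of signal to deficit,
$$\mathcal I_\ell(\nu)=\sup_{\mu\ge0,\ m\in\mathbb B^k}\frac{b|S_\nu(\mu,m)|}{1-\mathcal E_{\ell,\mu}(|m|^2)}.$$
Taylor's formula gives $|S_\nu(\mu,m)|\le C\|\nu\|_*|m|^2$, so $\mathcal I_\ell(\nu)$ is finite by (2).

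**Theorem 3 (Limiting power).** *Assume (A1)–(A3) and let $\ell\in[-1,1)$. The permutation critical value of $T_\ell$ is $\sqrt d+z_\alpha/\sqrt2+o_p(1)$. Moreover:*

*(i) If $\mathcal I_\ell(\nu)<1$, then $T_\ell=L+o_p(1)$, $\sqrt2(T_\ell-\sqrt d)\xrightarrow{d}\mathcal N(\lambda,1)$, and the power tends to $\Phi(\lambda-z_\alpha)$.*

*(ii) If $\mathcal I_\ell(\nu)>1$, the power tends to one.*

The proof is in Appendix A.4. Against location alternatives, every slope has the power of the mean-difference test. If the means agree, the limiting power jumps from $\alpha$ to $1$. The next result locates this jump for covariance alternatives.

**Corollary 4.** *For a covariance alternative of strength $\rho$, we have $\mathcal I_\ell(\nu)=\rho/\rho_\ell$. Here $\rho_\ell=\min_{\mu\ge0}\rho_\ell(\mu)$, and $\rho_\ell(\mu)$ is the unique solution $x$ of*
$$x=\frac1{(1-\ell)\varphi(\mu)}+\Big\{\frac{1+\ell}{1-\ell}\,\frac{\Phi(-\mu)}{\varphi(\mu)^2}+\int_0^1(w_\mu(q)-x)_+^2\,dq\Big\}^{1/2}.\tag{3}$$
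*The threshold $\rho_\ell$ is strictly increasing in $\ell$. For PReLU-TST the minimum is attained at $\mu=0$, so that*
$$\rho_{-1}=\sqrt{\frac\pi2}+\Big\{\int_0^1\big((1-q^2)^{-1/4}-\rho_{-1}\big)_+^2\,dq\Big\}^{1/2}.$$

In particular, $\rho_{-1}>1$. The last theorem shows that this loss is caused entirely by the bias. For $\rho>0$ put
$$v(\rho)=\sqrt{\frac2\pi}\int_0^1\Big\{w_0(q)+\frac{(\rho-w_0(q))_+^2}{2\rho}\Big\}dq,\qquad v(0)=\frac{4\pi}{\Gamma(1/4)^2}\approx0.956.$$
The function $v$ is constant on $[0,1]$ and strictly increasing on $[1,\infty)$.

**Theorem 5 (Optimality without bias).** *Consider covariance alternatives of strength $\rho$ satisfying (A1)–(A3).*

*(i) We have $T_{-1,0}/\sqrt d\xrightarrow{p}v(\rho)$. The permutation test based on $T_{-1,0}$ has power tending to one whenever $\rho>1$.*

*(ii) Let $1\le\kappa<1/v(0)$. The power of the permutation test based on $\max(T_{-1},\kappa T_{-1,0})$ tends to $\Phi(\lambda-z_\alpha)$ if $\kappa v(\rho)<1$, and to one if $\kappa v(\rho)>1$. Its threshold decreases to $1$ as $\kappa\uparrow1/v(0)$.*

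*(iii) Let $\rho<1$. For any sequence of level-$\alpha$ tests, there are Gaussian covariance alternatives of strength $\rho$ along which the power is at most $\alpha^{1/2}(1-\rho^2)^{-1/4}+o(1)$. Thus no procedure is consistent at every level.*

The statistic $T_{-1,0}$ compares mean absolute deviations. In one dimension, the mean absolute deviation has Gaussian efficiency $1/(\pi-2)\approx0.88$ relative to the standard deviation (Fisher, 1920). Theorem 5 shows that the detection threshold suffers no such loss when the direction must be found in high dimension.

The statistic in (ii) is again a single-neuron IPM. Its class contains $\mathscr F_{-1}$, so it still separates all distributions.

## 4 Numerical values

The table gives numerical solutions of (3). The last column is the critical sample size divided by the optimal value $2d/\|\Sigma_{\mathrm P}-\Sigma_{\mathrm Q}\|_{\rm op}^2$.

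| Discriminator | Threshold | Relative sample size |
|---|---|---|
| Slope $1/2$ | 7.98 | 63.7 |
| ReLU (slope $0$) | 4.22 | 17.8 |
| Slope $-1/2$ | 2.67 | 7.15 |
| PReLU (slope $-1$) | 1.52 | 2.32 |
| Slope $-1$, no bias | 1 | 1 |

ReLU-TST thus needs about $7.7$ times as many samples as PReLU-TST. PReLU-TST in turn needs about $2.3$ times the optimal number. A weight $\kappa$ just below $1/v(0)\approx1.046$ recovers almost all of that factor.

At $d=16$ and $n=500$, the settings XOR1 and XOR2 of Park and Kim have strengths $1.58$ and $1.98$. Both lie between the PReLU and ReLU thresholds, in agreement with the ordering they observe. This comparison is only qualitative. The dimension is small, and their experiments rescale the data to radius $\sqrt d$, which corresponds to a bounded $B$ of order one.

## 5 Conclusions

In the model studied here, PReLU-TST behaves as the mean-difference test until the nonlinear signal crosses an explicit threshold, and is consistent beyond it. The slope $-1$ lowers this threshold substantially at no cost against location shifts. For covariance alternatives, the remaining inefficiency comes from neurons with large bias, which fit more noise than those that carry the signal.

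We have not determined the power at $\mathcal I_\ell(\nu)=1$. For bounded $B$, Theorem 2 gives consistency when $V_{\ell,B}(\nu)>V_{\ell,B}(0)$, but we do not obtain the limiting power otherwise. We also give no convergence rates, and the small margin $1-v(0)$ suggests that convergence may be slow. Non-Gaussian noise coordinates and $d$ proportional to $n$ are natural next cases.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

The map $\ell\mapsto D_{\mathscr F_\ell}$ is a supremum of absolute values of affine functions, so it is convex. On $\mathbb B^d$ we have $\phi_\ell(\theta^\top z+1)=\theta^\top z+1$. Hence $D_{\mathscr F_\ell}\ge|\mathbb EX-\mathbb EY|=D_{\mathscr F_1}$. A convex function minimized at its right endpoint is nonincreasing. ∎

### A.2 The ground state associated with a neuron

Let $\zeta(u)=\sum_{j\ge1}p_ju^j$ with $p_j\ge0$ and $\zeta'(1)<\infty$. Let $H_\zeta$ be the centered Gaussian field on $\mathbb S^{D-1}$ with covariance $\zeta(\omega^\top\omega')$, and put $e_D(\zeta)=D^{-1/2}\mathbb E\sup H_\zeta$.

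Since $\zeta(1)-\zeta(u)\le\zeta'(1)(1-u)$, the Sudakov–Fernique inequality gives $e_D(\zeta)\le\zeta'(1)^{1/2}$. Adding an independent field gives $e_D(\zeta)\le e_D(\zeta+\zeta_1)\le e_D(\zeta)+e_D(\zeta_1)$. Thus $e_D$ is nondecreasing in the coefficients. Comparing two series with their coefficientwise maximum yields
$$|e_D(\zeta)-e_D(\tilde\zeta)|\le\Big(\sum_jj|p_j-\tilde p_j|\Big)^{1/2}.\tag{4}$$

We use the following published formula (Jagannath and Tobasco, 2017, Theorem 1.3 and equation (1.2.3) of the arXiv version). For polynomial $\zeta$,
$$\lim_{D\to\infty}e_D(\zeta)=\frac12\min_\chi\Big\{\zeta'(0)\chi(0)+\int_0^1\Big(\zeta''\chi+\frac1\chi\Big)du\Big\},\tag{5}$$
where $\chi$ ranges over continuous, nonnegative, nonincreasing, concave functions on $[0,1]$. The formula is stated there with a deterministic external field of squared strength $\zeta'(0)$. By rotation invariance, replacing our random linear term by that field changes $e_D$ by $O(D^{-1/2})$.

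Now fix $\ell\in[-1,1)$ and $\mu\in\mathbb R$. Let $\xi(q)$ be the covariance of $\phi_\ell(g+\mu)$ and $\phi_\ell(g'+\mu)$, where $g,g'$ are standard normal with correlation $q$. The Hermite expansion shows that $\xi$ has nonnegative Taylor coefficients. Gaussian integration by parts gives $\xi'(q)=\mathbb E\phi_\ell'(g+\mu)\phi_\ell'(g'+\mu)$, and hence
$$\xi'(0)=\{a+b(2\Phi(\mu)-1)\}^2,\quad\xi'(1)=1-(1-\ell^2)\Phi(-\mu),\quad\xi''(q)=\frac{2b^2}\pi\frac{e^{-\mu^2/(1+q)}}{\sqrt{1-q^2}}.\tag{6}$$

For $\mu\ge0$, write $s=\sqrt{\xi''}=c_{\ell,\mu}w_\mu$ and $J=J_{\ell,\mu}$. The function $s$ increases to infinity on $[0,1)$. Using $\xi'(1)=\xi'(0)+\int_0^1s^2$ in (1), we get
$$J(\sigma)=\int_0^1s+\frac{\xi'(0)+\int_0^1(\sigma-s)_+^2}{2\sigma},\qquad2J'(\sigma)=\int_0^1\Big(1-\frac{s^2}{\sigma^2}\Big)_+-\frac{\xi'(0)}{\sigma^2}.\tag{7}$$
In particular, $J$ is convex and $2J'<1$.

**Lemma 6.** *Let $\mu\ge0$ and $q\in[0,1)$. If $\xi'(q)\le q\xi''(q)$, then $(1/s)''(q)<0$.*

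*Proof.* Up to a constant factor, $1/s=e^\psi$ with $\psi=\frac14\log(1-q^2)+\frac{\mu^2}{2(1+q)}$. Put $z=\mu^2(1-q)/(1+q)$. Differentiation gives
$$4(1-q^2)^2(\psi''+\psi'^2)=z^2+(4-2q)z-2-q^2,$$
which is negative when $z\le0.4$.

Suppose instead that $z>0.4$, so that $\mu^2>0.4$. Apply the bound $2\Phi(x)-1\ge\sqrt{2/\pi}\,(x-x^3/6)$ at $x=\sqrt{0.4}$. Together with (6), it gives
$$\xi'(q)\ge\xi'(0)\ge\frac{2b^2}\pi\cdot0.4\Big(\frac{14}{15}\Big)^2>0.34\cdot\frac{2b^2}\pi.$$
With $y=q/(1-q)$, we have $q^2/(1-q^2)\le y/2$ and $\mu^2/(1+q)=z(1+y)$. Therefore
$$q\xi''(q)\le\frac{2b^2}\pi e^{-z}\sqrt{y/2}\,e^{-zy}\le\frac{2b^2}\pi\frac{e^{-z}}{\sqrt{4ez}}<0.33\cdot\frac{2b^2}\pi.$$
This contradicts the hypothesis. ∎

For $t\in[0,1]$, let $\zeta_t(u)=\xi(t+(1-t)u)-\xi(t)$.

**Lemma 7.** *If $\mu\ge0$, then $e_D(\zeta_t)\to\mathcal E_{\ell,\mu}(t)$. If $\mu<0$, then $\limsup_De_D(\zeta_t)\le\mathcal E_{\ell,|\mu|}(t)$.*

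*Proof.* By (6), replacing $\mu<0$ by $|\mu|$ leaves $\xi''$ unchanged and does not decrease $\xi'(0)$. So the second claim follows from the first. For $t=1$ both sides vanish. Assume from now on that $\mu\ge0$ and $t<1$.

By (7), $2J'(s(q))=q-\xi'(q)/\xi''(q)$. This function of $q$ is continuous and nondecreasing, is at most $0$ at $q=0$, and tends to $1$ as $q\to1$. Choose $q_0\in[t,1)$ where it equals $t$. Then $\sigma=s(q_0)$ attains the infimum defining $\mathcal E_{\ell,\mu}(t)$.

Write $\zeta=\zeta_t$ and $u_0=(q_0-t)/(1-t)$. We obtain $\zeta'(u_0)=u_0\zeta''(u_0)$ and
$$\mathcal E_{\ell,\mu}(t)=(q_0-t)s(q_0)+\int_{q_0}^1s=u_0\sqrt{\zeta''(u_0)}+\int_{u_0}^1\sqrt{\zeta''}.\tag{8}$$
Let $\zeta^{[M]}$ be the Taylor polynomial of $\zeta$ of degree $M\ge2$, and let $\delta_M=\sum_{j>M}jp_j$, which tends to zero. By (4), it suffices to show that the value of (5) for $\zeta^{[M]}$ tends to (8).

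For the upper bound, take $\chi(u)=\zeta''(\max(u,u_0))^{-1/2}$, with $\chi(1)=0$. The hypothesis of Lemma 6 holds for all $q\ge q_0$, so $\chi$ is concave and admissible. For $\zeta$ it gives the value (8), and for $\zeta^{[M]}$ it gives no more.

For the lower bound, convexity of $\zeta'$ gives $\zeta'(u)\ge u\zeta''(u_0)$. Hence $(\zeta^{[M]})'(u)\ge K_Mu$, where $K_M=\zeta''(u_0)-\delta_M$ is positive for large $M$. For every nonnegative nonincreasing $\chi$, integration by parts then gives
$$(\zeta^{[M]})'(0)\chi(0)+\int_0^{u_0}(\zeta^{[M]})''\chi\ge K_M\int_0^{u_0}\chi.$$
By the arithmetic–geometric mean inequality, the value of (5) is at least $u_0\sqrt{K_M}+\int_{u_0}^1\sqrt{(\zeta^{[M]})''}$. This tends to (8) by monotone convergence. ∎

### A.3 Proof of Theorem 2

All our statistics are rotation invariant. We may therefore write $Z_i=(U_i,G_i)$, where $U_i\in\mathbb R^k$ and the $G_i\sim\gamma_D$, with $D=d-k$, are independent of $\mathcal U=\sigma(U_i,\varepsilon_i:i\le N)$. Write $\theta=(m,r(m)\omega)$ with $\omega\in\mathbb S^{D-1}$. Let $g_1,\dots,g_N$ be further independent standard normal variables, and put $V_i=(U_i,g_i)$.

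In Appendices A.3 and A.4 we treat true and permuted labels together. **For permuted labels, $\nu_n$, $\nu$ and $\lambda$ are read as zero.** In both cases, for $f$ of linear growth,
$$\mathbb E\frac1{\sqrt N}\sum_i\varepsilon_if(V_i)=\sqrt d\int\mathbb Ef(x,g)\,d\nu_n(x).\tag{9}$$

**Lemma 8.** *Let $\mathcal G$ be a class of functions $v\mapsto\phi_\ell(u^\top v+\mu)$ on $\mathbb R^{k+1}$ with envelope $F$. Then*
$$\mathbb E\sup_{f\in\mathcal G}\Big|\frac1{\sqrt N}\sum_i\{\varepsilon_if(V_i)-\mathbb E\varepsilon_if(V_i)\}\Big|\le C_k\max_i\{\mathbb EF(V_i)^2\}^{1/2}.$$

*Proof.* Each subgraph is a union of two half-spaces, so the VC index of $\mathcal G$ is bounded in terms of $k$. Theorem 2.6.7 and Corollary 2.2.8 of van der Vaart and Wellner (1996) bound the expected supremum of a Rademacher sum over fixed points $v_i$ by $C_k(\sum_iF(v_i)^2)^{1/2}$.

For true labels, apply symmetrization to each sample. Permuted labels can be generated by a random perfect matching and one independent sign for each pair. Given the matching and the data, the sum is then a difference of two Rademacher sums. ∎

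Decompose
$$\frac1{\sqrt N}\sum_i\varepsilon_i\phi_\ell(\theta^\top Z_i+\mu)=\bar T(\mu,m)+H(\mu,\theta),$$
where $\bar T$ is the conditional expectation given $\mathcal U$. Apply Jensen's inequality and Lemma 8 with envelope $|v|+B$. Together with (9) and (A2), they give
$$\sup_{|\mu|\le B,\,m}\big|d^{-1/2}\bar T(\mu,m)-bS_\nu(\mu,m)\big|\xrightarrow{p}0.\tag{10}$$
The linear part of $\phi_\ell$ does not contribute, because $\nu$ has zero mass and zero mean.

Given $\mathcal U$, the increments of $H$ are sub-Gaussian with parameter at most
$$C\Big(1+\frac1N\sum_i|U_i|^2\Big)^{1/2}\big(|\mu-\mu'|+|\theta-\theta'|\big).$$
For $|\mu|,|\mu'|\le B$ and $\eta\le1$, Dudley's entropy bound therefore yields
$$\mathbb E\sup_{|\mu-\mu'|+|\theta-\theta'|\le\eta}|H(\mu,\theta)-H(\mu',\theta')|\le C_{k,B}\,\eta\sqrt{d\log(3/\eta)}.\tag{11}$$

**Lemma 9.** *For fixed $\mu$ and $m$, and either sign,*
$$d^{-1/2}\sup_\omega\pm H(\mu,\theta)-e_D(\zeta_{|m|^2})\xrightarrow{p}0.$$

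*Proof.* Put $t=|m|^2$, $r=r(m)$ and $y_i=m^\top U_i+\mu$. Given $\mathcal U$, we have $\pm H=N^{-1/2}\sum_i\psi_i(\omega^\top G_i)$, where each $\psi_i$ is 1-Lipschitz and $\mathbb E\psi_i(g)=0$.

*Covariance.* Let $h_j(y)$ be the orthonormal Hermite coefficients of $x\mapsto\phi_\ell(y+rx)$. They satisfy $\sum_jjh_j(y)^2\le1$. The conditional covariance of $H$ is $\hat\zeta(\omega^\top\omega')$, where $\hat\zeta$ has coefficients $\hat p_j=N^{-1}\sum_ih_j(y_i)^2$. By the law of total covariance, $\zeta_t$ has coefficients $p_j=\mathbb Eh_j(\mu+\sqrt t\,g)^2$.

Chebyshev's inequality and the convergence of $\mathrm P_0$ and $\mathrm Q_0$ give $\hat p_j\to p_j$ and $\sum_jj\hat p_j\to\sum_jjp_j$ in probability. Scheffé's lemma and (4) then show that $e_D(\hat\zeta)-e_D(\zeta_t)\xrightarrow{p}0$.

*Gaussian replacement.* We use Lindeberg's method as in Chatterjee (2005), conditionally on $\mathcal U$. Take an $\eta$-net of $\mathbb S^{D-1}$ with at most $(3/\eta)^D$ points. Restricting $\pm H$ or $H_{\hat\zeta}$ to the net changes its expected supremum by at most $C\eta\sqrt{d\log(3/\eta)}$.

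On the net, replace the maximum by $F(x)=\beta^{-1}\log\sum_\omega e^{\beta x_\omega}$, with $\beta=\sqrt d\,(N/d)^{1/8}$. The error is at most $\beta^{-1}d\log(3/\eta)=o(\sqrt d)$.

Now replace the $N$ summands, one at a time, by independent centered Gaussian vectors with the same covariance. Let $x$ be the sum of the other terms, let $\psi/\sqrt N$ be the current term, and let $\delta=\beta/\sqrt N$, which tends to zero. Then
$$F(x+\psi/\sqrt N)-F(x)=\beta^{-1}K(\delta),\qquad K(u)=\log\langle e^{u\psi}\rangle,$$
where $\langle\cdot\rangle$ averages over the net with weights proportional to $e^{\beta x_\omega}$.

These weights are independent of $\psi$. Hence $\mathbb EK'(0)$ and $\mathbb EK''(0)$ are unchanged by the replacement. Also,
$$|K'''(u)|\le8\langle|\psi|^3e^{u\psi}\rangle\langle e^{-u\psi}\rangle.$$
Every coordinate of $\psi$ is 1-sub-Gaussian, so the Cauchy–Schwarz and Jensen inequalities give $\mathbb E|K'''(u)|\le C$ for $0\le u\le1$. The total replacement error is at most $CN\delta^3/\beta=C\sqrt d\,(d/N)^{1/4}=o(\sqrt d)$.

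Letting $\eta\to0$, we conclude that $d^{-1/2}\mathbb E[\sup_\omega\pm H\mid\mathcal U]-e_D(\hat\zeta)\to0$. Finally, $\sup_\omega\pm H$ is a 1-Lipschitz function of $(G_1,\dots,G_N)$, so its conditional variance is at most one. ∎

*Proof of Theorem 2.* We have
$$T_{\ell,B}=\max_\pm\sup_{|\mu|\le B,\,m}\Big\{\pm\bar T(\mu,m)+\sup_\omega\pm H(\mu,\theta)\Big\}.$$
By (11) and the uniform continuity of $r$, the functions $(\mu,m)\mapsto d^{-1/2}\sup_\omega\pm H$ are asymptotically equicontinuous. Lemmas 7 and 9 then show that they converge in probability, uniformly on $[0,B]\times\mathbb B^k$, to $\mathcal E_{\ell,\mu}(|m|^2)$. This limit is therefore continuous.

On $[-B,0]\times\mathbb B^k$, the same functions are uniformly at most $\mathcal E_{\ell,|\mu|}(|m|^2)+o_p(1)$. Since $S_\nu$ is continuous and $S_\nu(-\mu,m)=S_\nu(\mu,-m)$, the theorem follows from (10). ∎

### A.4 Proof of Theorem 3

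Theorem 2 handles bounded biases with error $o_p(\sqrt d)$. For large biases we need error $o_p(1)$, which we obtain from a comparison valid for every $n$ and $d$.

We use Gordon's (1985) inequality in the following form. Let $(\mathsf X_{ij})$ and $(\mathsf Y_{ij})$ be finite centered Gaussian arrays with $\mathbb E\mathsf X_{ij}\mathsf X_{i'j'}\ge\mathbb E\mathsf Y_{ij}\mathsf Y_{i'j'}$, and with equality when $i=i'$. Then, for any constants $c_{ij}$,
$$\mathbb E\max_i\min_j(\mathsf X_{ij}+c_{ij})\le\mathbb E\max_i\min_j(\mathsf Y_{ij}+c_{ij}).$$

**Lemma 10.** *Let $(F_\tau)$ be a countable family of 1-Lipschitz functions on $\mathbb R^N$, and let $r_\tau\in[0,1]$. Let $G\in\mathbb R^{N\times D}$, $\mathbf g\in\mathbb R^N$ and $\mathbf g'\in\mathbb R^D$ have independent standard normal entries. Then*
$$\mathbb E\sup_{\tau,\ \omega\in\mathbb S^{D-1}}F_\tau(r_\tau G\omega)\le\mathbb E\sup_\tau\{F_\tau(r_\tau\mathbf g)+r_\tau|\mathbf g'|\}.$$

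*Proof.* The Lipschitz property gives
$$F_\tau(u)=\sup_{x}\min_{|y|=1}\{F_\tau(x)+y^\top(u-x)\}.$$
Take $i=(\tau,\omega,x)$, $j=y$, $c_{ij}=F_\tau(x)-y^\top x$, and
$$\mathsf X_{ij}=r_\tau(y^\top G\omega+g),\qquad\mathsf Y_{ij}=r_\tau(y^\top\mathbf g+\omega^\top\mathbf g'),$$
with $g$ independent of $G$. The difference of the covariances is $r_\tau r_{\tau'}(1-y^\top y')(1-\omega^\top\omega')$. It is nonnegative and vanishes when $i=i'$, so Gordon's inequality applies to finite index sets.

Pass to all $y$ by compactness, and then to all $i$ by monotone convergence along a countable dense set. The term $r_\tau g$ does not depend on $y$. By Jensen's inequality, removing it does not increase the expected supremum. ∎

Let $T_\ell^{>M}$ be defined like $T_\ell$, with the supremum restricted to $|\mu|\ge M$. Taking $\mu$ large, and using $\phi_\ell(u)=au+b|u|$ with $a+b=1$, we get
$$L\le T_\ell^{>M}\le aL+bT_{-1}^{>M}\le T_{-1}^{>M}.\tag{12}$$

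Put $W=N^{-1/2}\sum_i\varepsilon_iU_i$. Then $\mathbb E|W-\mathbb EW|^2=O(1)$, and (A3) gives $|\mathbb EW|^2/\sqrt d\to\sqrt2\lambda$. Since $L^2-|W|^2$ is chi-squared with $D$ degrees of freedom,
$$\sqrt2(L-\sqrt d)\xrightarrow{d}\mathcal N(\lambda,1),\qquad\liminf\mathbb E(L-\sqrt d)\ge\lambda/\sqrt2.\tag{13}$$
The second statement follows from Fatou's lemma, because the negative part of $L-\sqrt d$ is bounded in $L^2$.

**Lemma 11.** $\displaystyle\lim_{M\to\infty}\limsup_{n\to\infty}\mathbb E(T_{-1}^{>M}-L)=0.$

*Proof.* Up to an additive constant and the change $\theta\mapsto-\theta$, every function $\pm|\theta^\top z+\mu|$ with $|\mu|\ge M$ equals $u+f(u)$ at $u=\theta^\top z$, where
$$f(u)=2(-u-\mu')_+\quad\text{or}\quad f(u)=-2(u-\mu')_+,\qquad\mu'\ge M.$$
In both cases $u\mapsto u+f(u)$ is 1-Lipschitz.

Apply Lemma 10 conditionally on $\mathcal U$, with $\tau=(f,m)$ in a countable dense set, $r_\tau=r(m)$, and
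$$F_\tau(x)=\frac1{\sqrt N}\sum_i\varepsilon_i\{m^\top U_i+x_i+f(m^\top U_i+x_i)\}.$$
This gives
$$\mathbb ET_{-1}^{>M}\le\mathbb E\sup_{f,m}\{r(m)\Xi+m^\top W+R(f,m)\},\tag{14}$$
where
$$\Xi=|\mathbf g'|+\frac1{\sqrt N}\sum_i\varepsilon_ig_i,\qquad R(f,m)=\frac1{\sqrt N}\sum_i\varepsilon_if(m^\top U_i+r(m)g_i).$$

Fix $\delta\in(0,1/4)$. We claim that, for all large $M$ and then all large $n$,
$$\mathbb E\sup_{f,m}|R-\mathbb ER|\le\delta,\qquad|\mathbb ER(f,m)|\le\delta\big(|m|\,|\mathbb EW|+\sqrt d\,|m|^2\big)\quad\text{for all }f,m.\tag{15}$$
The first bound follows from Lemma 8 with envelope $2(|v|-M)_+$ and the convergence of $\mathrm P_0,\mathrm Q_0$ in $\|\cdot\|_*$.

For the second, let $\bar f(y)=\mathbb Ef(y+r(m)g)$. By (9), $\mathbb ER=\sqrt d\int\bar f(m^\top x)\,d\nu_n$ and $\mathbb EW=\sqrt d\int x\,d\nu_n$. If $|m|\le1/2$, then $|\bar f'(0)|\le2\Phi(-M)$ and $|\bar f''(y)|\le3\varphi((M-|y|)_+)$. Since $\nu_n$ has zero mass, Taylor's formula gives
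$$|\mathbb ER|\le2\Phi(-M)|m|\,|\mathbb EW|+\tfrac32\sqrt d\,|m|^2\int|x|^2\varphi((M-|x|)_+)\,d|\nu_n|.$$
If $|m|>1/2$, we use instead
$$|\mathbb ER|\le8\sqrt d\,|m|^2\int\mathbb E(|x|+|g|-M)_+\,d|\nu_n|.$$
By (A2) and dominated convergence, both integrals vanish as $n\to\infty$ and then $M\to\infty$. This proves (15).

Let $K=|W|+\delta|\mathbb EW|$. On the event $\Xi\ge(1-\delta)\sqrt d$, the inequality $r(m)\le1-|m|^2/2$ gives
$$r(m)\Xi+|m|K+\delta\sqrt d\,|m|^2\le\Xi+\frac{K^2}{2(1-3\delta)\sqrt d}.$$
The complementary event has probability exponentially small in $d$. On it, the left side is at most $|\Xi|+K+\sqrt d$, so it contributes $o(1)$ to the expectation.

We have $\mathbb E\Xi\le\sqrt d$ and $\mathbb EK^2\le(1+\delta)^2\mathbb E|W|^2$. Hence (14) and (15) yield
$$\limsup_n\mathbb E(T_{-1}^{>M}-\sqrt d)\le\frac{(1+\delta)^2}{1-3\delta}\frac\lambda{\sqrt2}+\delta.$$
Combine this with (12) and (13), and let $\delta\to0$. ∎

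*Proof of Theorem 3.* Suppose $\mathcal I_\ell(\nu)<1$. By (2), continuity and compactness, $V_{\ell,M}(\nu)<1$ for every finite $M$. Theorem 2 and (13) then show that $T_{\ell,M}<L$ with probability tending to one. On this event, (12) gives
$$0\le T_\ell-L\le T_{-1}^{>M}-L.$$
Lemma 11 and Markov's inequality imply $T_\ell=L+o_p(1)$. The normal limit follows from (13).

This argument always applies to permuted labels, since $\mathcal I_\ell(0)=0$. Let $\varepsilon,\varepsilon'$ be two independent vectors of permuted labels. The vectors $N^{-1/2}\sum_i\varepsilon_iG_i$ and $N^{-1/2}\sum_i\varepsilon_i'G_i$ are conditionally standard Gaussian, with coordinatewise correlation $\varepsilon^\top\varepsilon'/N\xrightarrow{p}0$. By the central limit theorem, the two corresponding values of $\sqrt2(T_\ell-\sqrt d)$ converge jointly to independent standard normal variables.

By Hoeffding's criterion (Lehmann and Romano, 2005, Theorem 15.2.3), this joint convergence implies that the permutation quantile of $\sqrt2(T_\ell-\sqrt d)$ tends to $z_\alpha$ in probability. This proves the claim about the critical value, and part (i).

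If $\mathcal I_\ell(\nu)>1$, then $V_{\ell,M}(\nu)>1$ for some finite $M$. Since $T_\ell\ge T_{\ell,M}$, Theorem 2 gives part (ii). ∎

### A.5 Proof of Corollary 4

For $x\sim\gamma_k$, the variable $y=m^\top x+r(m)g$ is standard normal, and
$$\mathbb E[x^\top Ax-\operatorname{tr}A\mid y]=(y^2-1)\,m^\top Am.$$
Since $\mathbb E(y^2-1)|y+\mu|=2\varphi(\mu)$, we obtain $S_\nu(\mu,m)=\varphi(\mu)\,m^\top Am$. Thus
$$\max_{|m|^2=t}b|S_\nu(\mu,m)|=c_{\ell,\mu}\,\rho t/2.\tag{16}$$

The function $J=J_{\ell,\mu}$ is convex, satisfies $J(1)<1$, and tends to infinity as $\sigma\to\infty$. So $J(\sigma_*)=1$ for a unique $\sigma_*>1$, and $t_*=2J'(\sigma_*)$ lies in $(0,1)$. By the definition of $\mathcal E_{\ell,\mu}$,
$$1-\mathcal E_{\ell,\mu}(t)\ge\sigma_*t/2,$$
with equality at $t=t_*$. Hence $\mathcal I_\ell(\nu)=\rho/\inf_\mu\rho_\ell(\mu)$, where $\rho_\ell(\mu)=\sigma_*/c_{\ell,\mu}$.

By (1), the equation $J(\sigma_*)=1$ reads
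$$(\sigma_*-1)^2=(1-\ell^2)\Phi(-\mu)+\int_0^1(c_{\ell,\mu}w_\mu-\sigma_*)_+^2\,dq.$$
Taking square roots and dividing by $c_{\ell,\mu}$ gives (3).

The right side of (3) is nonincreasing in $x$, so the solution is unique. The solution is continuous in $\mu$ and tends to infinity with $\mu$, so the infimum is attained. The right side is also strictly increasing in $\ell$, and for $\ell=-1$ it is increasing in $\mu\ge0$. This proves the remaining claims. ∎

### A.6 Proof of Theorem 5

(i) For $\ell=-1$ and $\mu=0$, we have $\xi'(0)=0$ and $c:=c_{-1,0}=\sqrt{2/\pi}$. By (7),
$$\mathcal E_{-1,0}(0)=c\int_0^1(1-q^2)^{-1/4}dq=v(0),$$
and $2J'(\sigma)\in[0,1)$ for every $\sigma>0$.

For $\rho>0$, we have $\mathcal E_{-1,0}(t)+c\rho t/2\le J(c\rho)$, with equality at $t=2J'(c\rho)$. By (16) and (7), $V_{-1,0}(\nu)=J(c\rho)=v(\rho)$. Theorem 2 now gives the limit of the statistic. Applied to permuted labels, together with Markov's inequality, it shows that the critical value is $(v(0)+o_p(1))\sqrt d$. Since $v(\rho)>v(0)$ for $\rho>1$, the power tends to one.

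(ii) Under permuted labels, $\kappa T_{-1,0}<T_{-1}$ with probability tending to one, because $\kappa v(0)<1$. The critical value is therefore as in Theorem 3.

If $\kappa v(\rho)>1$, part (i) shows that the power tends to one. If $\kappa v(\rho)<1$, then $\rho<\rho_{-1}$, because $v(\rho_{-1})=1$. In that case the statistic equals $T_{-1}$ with probability tending to one, and Theorem 3(i) applies. The last claim follows from the continuity and monotonicity of $v$.

(iii) Let $\delta=\rho\sqrt{d/(2n)}$, and let $u$ be uniform on $\{\pm d^{-1/2}\}^d$. Take
$$\mathrm P=\mathcal N(0,I+\delta uu^\top),\qquad\mathrm Q=\mathcal N(0,I-\delta uu^\top).$$
Each such pair is a covariance alternative of strength $\rho$. Let $\mathcal L$ be the likelihood ratio of the mixture over $u$ against $\mathrm P=\mathrm Q=\gamma_d$. For an independent copy $u'$ of $u$, Gaussian integration gives
$$\mathbb E_0\mathcal L^2=\mathbb E\{1-\delta^2(u^\top u')^2\}^{-n}\le\mathbb E\exp\Big\{\frac{\rho^2d\,(u^\top u')^2}{2(1-\delta^2)}\Big\}\le\Big(1-\frac{\rho^2}{1-\delta^2}\Big)^{-1/2}$$
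for large $n$. The last step uses that $\sqrt d\,u^\top u'$ is 1-sub-Gaussian. By the Cauchy–Schwarz inequality, the average power of a level-$\alpha$ test is at most $(\alpha\,\mathbb E_0\mathcal L^2)^{1/2}$. Choose $u$ for which the power is at most this average. ∎

## References

Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. *Statist. Sinica* 6.

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.

Bickel, P. J., Kur, G. and Nadler, B. (2018). Projection pursuit in high dimensions. *Proc. Natl. Acad. Sci.* 115.

Boedihardjo, M. T. (2024). Sharp bounds for max-sliced Wasserstein distances. arXiv:2403.00666.

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Chen, W.-K. (2013). The Aizenman–Sims–Starr scheme and Parisi formula for mixed p-spin spherical models. *Electron. J. Probab.* 18.

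Chen, W.-K. and Sen, A. (2017). Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed p-spin models. *Comm. Math. Phys.* 350.

Fisher, R. A. (1920). A mathematical examination of the methods of determining the accuracy of an observation by the mean error, and by the mean square error. *Mon. Not. R. Astron. Soc.* 80.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50.

Huang, B., Sellke, M. and Sun, N. (2026). Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416.

Jagannath, A. and Tobasco, I. (2017). Low temperature asymptotics of spherical mean field spin glasses. *Comm. Math. Phys.* 352. arXiv:1602.00657.

Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer.

Montanari, A. and Zhou, K. (2022). Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv:2206.06526.

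Montanari, A. and Zhou, K. (2024). Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970.

Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41.

Paik, S., Celentano, M., Green, A. and Tibshirani, R. J. (2025). Integral probability metrics meet neural networks: the Radon–Kolmogorov–Smirnov test. arXiv:2309.02422.

Park, Y., Kim, K., Kong, I. and Kim, Y. (2025). ReLU integral probability metric and its applications. arXiv:2504.18897.

Park, Y. and Kim, Y. (2026). A nonparametric two-sample test using a parametric integral probability metric. arXiv:2606.16941.

Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* 46.

Ramdas, A., Reddi, S. J., Póczos, B., Singh, A. and Wasserman, L. (2015). Adaptivity and computation-statistics tradeoffs for kernel and distance based high dimensional two sample testing. arXiv:1508.00655.

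Subag, E. (2021). Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.* 74.

Talagrand, M. (2006). Free energy of the spherical mean field model. *Probab. Theory Related Fields* 134.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
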